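# Optimal Extrapolation in the Method of Regularization for Generalized Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least worst-case error with which $T^\dagger b$ can be recovered from $n$ exact Tikhonov solutions, under a Hölder source condition, is determined within the factor $e^2$. The formula is explicit and holds for every $n$, all positive regularization parameters, every source exponent and every spectral interval. The least error is attained by a linear extrapolation, and no deterministic adaptive method using $n$ Tikhonov steps with parameters at least as large does better. For parameters in $[\beta,2\beta]$, a fixed exponent $\nu>0$ and no bound on $\|T\|$, it has order $(\beta/n^2)^\nu$ as $n\to\infty$, whereas Richardson extrapolation gives $(\beta/n)^\nu$. For inexact Tikhonov solutions with parameters at least $\beta$, again with no bound on $\|T\|$, the least error is found asymptotically within the same factor.

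## 1. Introduction

Throughout, $T$ is a bounded linear operator from a Hilbert space $H_1$ into a Hilbert space $H_2$, with nullspace $N(T)$ and Moore–Penrose inverse $T^\dagger$. We write $A$ for the restriction of $T^*T$ to $N(T)^\perp$. For $b\in\mathscr D(T^\dagger)$, the vector $u=T^\dagger b$ is approximated in Tikhonov's method by

$$u(\beta)=(T^*T+\beta I)^{-1}T^*b=A(A+\beta I)^{-1}u,\qquad \beta>0 .$$

Since small parameters lead to poorly conditioned equations, one may prefer to combine the solutions belonging to several moderate parameters $\beta_1,\dots,\beta_n$. The error of such a combination is

$$u-\sum_{j=1}^n a_ju(\beta_j)=r(A)u,\qquad r(x)=1-\sum_{j=1}^n\frac{a_jx}{x+\beta_j}. \tag{1.1}$$

For distinct parameters and real coefficients, partial fractions show that $r$ ranges over the class

$$\mathscr R=\Big\{p(x)\prod_{j=1}^n(1+x/\beta_j)^{-1}:\ p\text{ real},\ \deg p\le n,\ p(0)=1\Big\}.$$

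We also allow repeated parameters. In that case we use the iterates $y_0=0$, $y_j=(T^*T+\beta_jI)^{-1}(T^*b+\beta_jy_{j-1})$. They satisfy $u-y_j=\prod_{i\le j}(I+A/\beta_i)^{-1}u$, so the errors of their affine combinations are again exactly the vectors $r(A)u$ with $r\in\mathscr R$.

Groetsch and King [7] took Richardson's coefficients in (1.1) and showed that $r$ is then

$$r_0(x)=\prod_{j=1}^n(1+x/\beta_j)^{-1}.$$

For operators with closed range they deduced the operator norm bound

$$\|T^\dagger\|\prod_{j=1}^n\frac{\beta_j}{m+\beta_j},\qquad m=\|T^\dagger\|^{-2}. \tag{1.2}$$

For arbitrary range they obtained errors $O(\beta^\nu)$ when the $\beta_j$ are fixed multiples of $\beta$ and $u=A^\nu w$ with $\nu=n-\frac32$ or $\nu=n-1$. The same function $r_0$ governs nonstationary iterated regularization, for which Hanke and Groetsch [10] proved, under a condition on the parameters, the rate $\sigma_n^{-\nu}$ with $\sigma_n=\sum\beta_j^{-1}$. Richardson extrapolation is studied for noisy data in [9] and for finite precision in [11].

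Nonlinear combinations have also been considered. Rational extrapolation is used in [2]. The rational Krylov methods of [6, 12, 13] minimize the residual, and in [6, 12] they are shown, under suitable hypotheses, to have optimal order with respect to the noise level.

We ask how much accuracy a given set of parameters can yield. For $\nu\ge0$ and $0\le m<M\le\infty$, let $\mathscr F_\nu(m,M)$ be the set of pairs $(T,b)$ such that the spectrum of $A$ lies in $[m,M]$ and $T^\dagger b=A^\nu w$ with $\|w\|\le1$. By the spectral theorem, the least worst-case error of a linear extrapolation on this set is

$$E_\nu(m,M)=\inf_{r\in\mathscr R}\ \sup_{m<x<M}x^\nu|r(x)| .$$

With the convention $1/\infty=0$, put

$$\Phi(a,M)=\Big(\frac{2}{a^{-1/2}+M^{-1/2}}\Big)^{2\nu}\prod_{j=1}^n\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1},\qquad \kappa_j=\frac{1+\beta_j/a}{1+\beta_j/M},$$

and $W_\nu(m,M)=\sup_{m<a<M}\Phi(a,M)$. Our main result is that

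$$W_\nu(m,M)\le E_\nu(m,M)\le e^2\,W_\nu(m,M) \tag{1.3}$$

for all such $\nu,m,M$, all $n\ge1$ and all positive $\beta_1,\dots,\beta_n$.

Some special cases are known. For $\nu=0$ and $m>0$ the extremal problem is solved exactly by the Chebyshev–Markov fractions (see [1]). For equal parameters, the substitution $x\mapsto x/(x+\beta)$ leads to semi-iterative methods [5, Chap. 6] and gives the order $(\beta/n^2)^\nu$ for fixed $\nu$. Güler's accelerated proximal method [8] gives a residual of order $(\sum\beta_j^{-1/2})^{-1}$, which corresponds to $\nu=\frac12$. The lower bound in (1.3) comes from the functional of Mhaskar and Saff [15]. Non-asymptotic upper bounds for weighted Chebyshev polynomials are known for reciprocal polynomial weights on a fixed set [3]. We know of no earlier estimate of $E_\nu$ which is sharp up to an absolute constant for all parameters and exponents.

We prove (1.3) in Sections 2 and 3. Section 4 shows that deterministic nonlinear and adaptive methods cannot improve on $E_\nu$. Section 5 treats errors in the vectors $u(\beta_j)$, and Section 6 gives an example.

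## 2. Operators with Closed Range

In this section $0<m<M<\infty$. We begin with an elementary inequality.

**Lemma 2.1.** *If $0\le\varphi'<\varphi''\le\pi$ and $\psi\in[\varphi',\varphi'']$, then*

$$\int_{\varphi'}^{\varphi''}\log\frac{|\cos\varphi-\cos\psi|}{\cos\varphi'-\cos\varphi''}\,d\varphi\ \ge\ -2(\varphi''-\varphi').$$

*Proof.* Write the interval as $[\gamma-h,\gamma+h]$, and put $\varphi=\gamma+hy$, $\psi=\gamma+h\eta$. Since the sine is concave and nonnegative on $[0,\pi]$, the quotient under the logarithm satisfies

$$\frac{\sin(h|y-\eta|/2)}{\sin h}\cdot\frac{\sin(\gamma+h(y+\eta)/2)}{\sin\gamma}\ \ge\ \frac{|y-\eta|}{2}\Big(1-\frac{|y+\eta|}{2}\Big).$$

Let $p=(1+\eta)/2$. The logarithms of the two factors on the right have, over $-1\le y\le1$, the mean values

$$\Big(\int_0^p+\int_0^{1-p}\Big)\log t\,dt\qquad\text{and}\qquad\Big(\int_p^1+\int_{1-p}^1\Big)\log t\,dt .$$

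Their sum is $2\int_0^1\log t\,dt=-2$. ∎

For $0<c<t$ let $d\omega_t(s)=\pi^{-1}((s-c)(t-s))^{-1/2}ds$ be the arcsine distribution on $[c,t]$. We use two classical formulas for its potential (see [18]). First,

$$\int\log|s-z|\,d\omega_t(s)\ge\log\frac{t-c}{4}\qquad(z\in\mathbb C), \tag{2.1}$$

with equality for $z\in[c,t]$. Second,

$$\int\log(s+\lambda)\,d\omega_t(s)=2\log\frac{\sqrt{t+\lambda}+\sqrt{c+\lambda}}{2}\qquad(\lambda\ge0). \tag{2.2}$$

The next lemma is the main step. Its proof shows that a weighted Chebyshev polynomial cannot be small in geometric mean between consecutive extrema, however these are spaced.

**Lemma 2.2.** *Let $0<c<d$ and $n\ge1$. Let $\rho$ be positive, continuous and nonincreasing on $[c,d]$, with $\log\rho(e^v)$ concave in $v$. Put*

$$E=\min_q\max_{[c,d]}\rho|q|,\qquad W=\sup_{c<t\le d}\Big(\frac{t-c}{4}\Big)^n\exp\int\log\rho\,d\omega_t,$$

*where $q$ runs over the real monic polynomials of degree $n$. Then $W\le E\le e^2W$.*

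*Proof.* By (2.1), every monic $q$ of degree $n$ satisfies

$$\int\log(\rho|q|)\,d\omega_t\ \ge\ n\log\frac{t-c}{4}+\int\log\rho\,d\omega_t, \tag{2.3}$$

with equality if all its zeros lie in $[c,t]$. This gives $W\le E$.

Now let $q$ be extremal. By the alternation theorem, $\rho q$ takes the values $\pm E$ alternately at $n+1$ points $s_0,\dots,s_n$ of $[c,d]$. These points separate the zeros $z_l$ of $q$:

$$s_0<z_1<s_1<\dots<z_n<s_n. \tag{2.4}$$

As $\rho|q|$ is strictly decreasing on $[c,z_1]$, we have $s_0=c$.

Fix $l$ and consider $G(s)=\rho(s)\prod_{i\ne l}|s-z_i|$, which is positive on $[s_{l-1},s_l]$. For $z>0$,

$$\frac{d^2}{dv^2}\log|e^v-z|=-\frac{ze^v}{(e^v-z)^2}<0 .$$

Thus $\log G$ is a concave function of $\log s$ on this interval, and $G$ takes its minimum at an endpoint. The endpoint values are $E/(z_l-s_{l-1})$ and $E/(s_l-z_l)$. Therefore

$$\rho(s)|q(s)|\ \ge\ E\,\frac{|s-z_l|}{s_l-s_{l-1}},\qquad s_{l-1}\le s\le s_l. \tag{2.5}$$

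Take $t=s_n$ and substitute $s=\frac12(t+c)-\frac12(t-c)\cos\varphi$, so that $d\omega_t=d\varphi/\pi$. We apply Lemma 2.1 to (2.5) and sum over $l$, obtaining

$$\int\log(\rho|q|)\,d\omega_t\ge\log E-2 .$$

Equality holds in (2.3) for this $t$. Hence $\log W\ge\log E-2$. ∎

**Theorem 2.1.** *Let $0<m<M<\infty$ and $\nu\ge0$. Then (1.3) holds. The infimum defining $E_\nu(m,M)$ is attained by a function $r$ with $|r|\le1$ on $[0,M]$.*

*Proof.* Put $s=1/x$, $c=1/M$, $d=1/m$ and $\lambda_j=1/\beta_j$. As $r$ runs through $\mathscr R$, with numerator $p$, the polynomial $q(s)=s^np(1/s)$ runs through the real monic polynomials of degree $n$. Moreover

$$x^\nu r(x)=\rho(s)q(s),\qquad \rho(s)=s^{-\nu}\prod_{j=1}^n(s+\lambda_j)^{-1}. \tag{2.6}$$

This weight satisfies the hypotheses of Lemma 2.2, because $\log(e^v+\lambda_j)$ is convex. By (2.2),

$$\Big(\frac{t-c}{4}\Big)^n\exp\int\log\rho\,d\omega_t=\Big(\frac{2}{\sqrt t+\sqrt c}\Big)^{2\nu}\prod_{j=1}^n\frac{\sqrt{t+\lambda_j}-\sqrt{c+\lambda_j}}{\sqrt{t+\lambda_j}+\sqrt{c+\lambda_j}}=\Phi(1/t,M).$$

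This proves (1.3).

The extremal function is $r(x)=\prod_l(1-z_lx)/(1+\lambda_lx)$. Put $x_*=1/s_n$. By (2.4), each factor lies in $(0,1]$ for $0\le x\le x_*$. For $x_*\le x\le M$ we have $|r(x)|\le Ex^{-\nu}\le Ex_*^{-\nu}=r(x_*)\le1$. ∎

The function $\Phi(a,M)$ is continuous and increasing in $M\in(a,\infty]$, and

$$\Phi(a,\infty)=(4a)^\nu\prod_{j=1}^n\frac{\beta_j}{(\sqrt{a+\beta_j}+\sqrt a)^2}=(4a)^\nu\exp\Big(-2\sum_{j=1}^n\operatorname{arsinh}\sqrt{a/\beta_j}\Big). \tag{2.7}$$

Suppose that $T\ne0$ has closed range and that the parameters are distinct. Taking $\nu=0$, $m=\|T^\dagger\|^{-2}$ and any finite $M>\|T\|^2$, we obtain coefficients for which

$$\Big\|T^\dagger-\sum_{j=1}^n a_j(T^*T+\beta_jI)^{-1}T^*\Big\|=\|r(A)T^\dagger\|\le e^2\|T^\dagger\|\prod_{j=1}^n\frac{\beta_j}{(\sqrt{m+\beta_j}+\sqrt m)^2}.$$

This is the classical case of the theorem. As the parameters tend to zero, the ratio of this bound to (1.2) tends to $e^24^{-n}$.

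## 3. Operators with Arbitrary Range

Since the constant in Theorem 2.1 is absolute, we may let $m\to0$ and $M\to\infty$.

**Theorem 3.1.** *The inequalities (1.3) hold for all $0\le m<M\le\infty$ and $\nu\ge0$. If $W_\nu(m,M)$ is finite, then $E_\nu(m,M)$ is attained by some $r\in\mathscr R$ with $|r|\le1$ on $[0,M)$.*

*Proof.* Choose increasing compact intervals $[m_i,M_i]$ with union $(m,M)$. Let $E_i$, $W_i$ and $r_i$ be the corresponding objects of Theorem 2.1. The $E_i$ increase and do not exceed $E_\nu(m,M)$. By the continuity and monotonicity of $\Phi$ in its second argument, $W_i\to W_\nu(m,M)$. This gives the lower bound, and settles the case $W_\nu(m,M)=\infty$.

In the remaining case, note that the $r_i$ lie in a finite-dimensional space and satisfy $|r_i|\le1$ on $[0,M_i]$. A subsequence therefore converges to some $r\in\mathscr R$ with $|r|\le1$ on $[0,M)$. For $m<x<M$,

$$x^\nu|r(x)|\le\lim E_i\le e^2W_\nu(m,M).$$

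Hence $r$ is extremal and the upper bound holds. In both cases $E_\nu(m,M)=\lim E_i$. ∎

By (2.7), $E_\nu(0,\infty)$ is finite exactly when $\nu\le n$. If $M=\infty$ and $n-1<\nu\le n$, then $r_0$ is the only member of $\mathscr R$ with finite error, so Richardson's choice is optimal in that range.

The constant $1$ in (1.3) is best possible, since $E_n(0,\infty)=W_n(0,\infty)=\prod\beta_j$. The constant $e^2$ cannot be replaced by a number less than $4$. Indeed, for $n=1$ and $0<\nu<1$ we have $E_\nu(1,\infty)\ge\beta_1/(1+\beta_1)$ and $W_\nu(1,\infty)\le4^{\nu-1}\beta_1$, and we may let $\nu,\beta_1\to0$. We have not determined the best constant.

The formula simplifies when no small group of parameters dominates. Put

$$S=\sum_{j=1}^n\beta_j^{-1/2},\qquad \mu=S\min_j\beta_j^{1/2}.$$

**Theorem 3.2.** *Let $\nu>0$. Then $E_\nu(0,\infty)\ge(2\nu/(eS))^{2\nu}$. If $\mu\ge\nu$, then also*

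$$E_\nu(0,\infty)\ \le\ e^2\Big(\frac e2\Big)^{2\nu^3/\mu^2}\Big(\frac{2\nu}{eS}\Big)^{2\nu}\ \le\ e^2\Big(\frac\nu S\Big)^{2\nu}. \tag{3.1}$$

*Proof.* For the lower bound, take $\sqrt a=\nu/S$ in (2.7) and use $\operatorname{arsinh}y\le y$.

For the upper bound let $\beta=\min\beta_j$. By concavity,

$$\sum_j\operatorname{arsinh}\sqrt{a/\beta_j}\ge\mu\operatorname{arsinh}\sqrt{a/\beta}.$$

With $\xi=\sqrt{a/(a+\beta)}\in(0,1)$, this gives

$$\Phi(a,\infty)\le\beta^\nu(2\xi)^{2\nu}(1-\xi)^{\mu-\nu}(1+\xi)^{-\mu-\nu}.$$

The logarithmic derivative of the right side is $2(\nu-\mu\xi)/(\xi(1-\xi^2))$. Its supremum is therefore (with $0^0=1$)

$$\beta^\nu(2\nu)^{2\nu}\frac{(\mu-\nu)^{\mu-\nu}}{(\mu+\nu)^{\mu+\nu}}=\Big(\frac{2\nu}{eS}\Big)^{2\nu}\exp\Big(-\mu\int_0^{\nu/\mu}\log(1-y^2)\,dy\Big).$$

For $0\le t\le1$,

$$-\int_0^t\log(1-y^2)\,dy=\sum_{i\ge1}\frac{t^{2i+1}}{i(2i+1)}\le(2-2\log2)\,t^3 .$$

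Theorem 3.1 now gives the first inequality in (3.1). The second follows from $\nu^3/\mu^2\le\nu$. ∎

To compare this with Richardson extrapolation, note that $r_0(x)\ge e^{-\sigma_nx}$ and $\sigma_n\le S^2/\mu$. Taking $x=\nu/\sigma_n$ gives

$$\sup_{x>0}x^\nu r_0(x)\ \ge\ \Big(\frac{\nu}{e\sigma_n}\Big)^\nu\ \ge\ \Big(\frac{\nu\mu}{eS^2}\Big)^\nu. \tag{3.2}$$

So for $\mu\ge\nu$, the worst-case error of the methods of [7, 9, 10] on $\mathscr F_\nu(0,\infty)$ is at least $e^{-2}(\mu/(e\nu))^\nu$ times the optimal one. If all parameters lie in $[\beta,2\beta]$, then $\mu\ge n/\sqrt2$, and for fixed $\nu$ the two errors have the orders $(\beta/n)^\nu$ and $(\beta/n^2)^\nu$.

The bound $|r|\le1$ has two further consequences. First, the exponent need not be known exactly. If $\mu\ge\nu$, the extremal function for $\nu$ satisfies

$$x^\theta|r(x)|\le(x^\nu|r(x)|)^{\theta/\nu}\le e^2(\nu/S)^{2\theta},\qquad 0\le\theta\le\nu .$$

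Second, we obtain an a priori bound for the residual-minimizing aggregation method of [12, 13]. Let $b=TA^\nu w$, $\|b^\delta-b\|\le\delta$ and $\mu\ge\nu+\frac12$. The combination (1.1), formed with the data $b^\delta$, has residual $r(TT^*)b^\delta$. Choosing $r$ extremal for the exponent $\nu+\frac12$, we see that the minimal residual is at most

$$\delta+e^2\big((\nu+\tfrac12)/S\big)^{2\nu+1}\|w\|.$$

Finally, the upper bounds with $M=\infty$ remain valid for closed, densely defined $T$. In that setting $u(\beta)=T^*(TT^*+\beta I)^{-1}b$ still equals $A(A+\beta I)^{-1}u$, so (1.1) is unchanged.

## 4. Nonlinear and Adaptive Methods

From now on $H_1$ and $H_2$ are infinite dimensional. An *adaptive method* is a deterministic procedure which knows $b$ and has access to $T$ only through $n$ queries. At step $j$ it selects a number $\alpha_j\ge\beta_j$ and a vector $v_j\in H_1$, and receives the answer

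$$y_j=(T^*T+\alpha_jI)^{-1}(T^*b+\alpha_jv_j).$$

It then returns a vector $\hat u\in H_1$. The queries and the output may depend in any way on earlier answers. The argument below adapts the one used by Nemirovsky [16] for matrix–vector products: a spectral measure on the alternation points, followed by successive rotations.

Given $(T,b)$ and positive $\alpha_1,\dots,\alpha_n$, put $K_0=\{0\}$ and

$$K_j=\Big\{p(A)\prod_{i\le j}(A+\alpha_iI)^{-1}Au:\ \deg p<j\Big\}.$$

These are increasing subspaces of $N(T)^\perp$.

**Lemma 4.1.** *Let $0<m<M<\infty$ and $\nu\ge0$. There is a pair $(T_0,b)\in\mathscr F_\nu(m,M)$, with $T_0$ of rank $n+1$, such that $\operatorname{dist}(u,K_n)\ge E_\nu(m,M)$ whenever $\alpha_j\ge\beta_j$ for all $j$.*

*Proof.* Let $E=E_\nu(m,M)$, let $\rho$ and $s_l$ be as in (2.6) and (2.4), and put $\Pi(s)=\prod_{l=0}^n(s-s_l)$. By Lagrange interpolation, $\sum_lq(s_l)/\Pi'(s_l)=1$ for every monic $q$ of degree $n$, real or complex. For the extremal $q$ all terms of this sum are positive. Hence the numbers

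$$\pi_l=\frac{E}{\rho(s_l)|\Pi'(s_l)|}$$

add up to $1$. It follows that for every monic $q$ of degree $n$,

$$\Big(\sum_l\pi_l\,\rho(s_l)^2|q(s_l)|^2\Big)^{1/2}\ge\sum_l\pi_l\,\rho(s_l)|q(s_l)|=E\sum_l\frac{|q(s_l)|}{|\Pi'(s_l)|}\ge E. \tag{4.1}$$

Choose orthonormal vectors $f_0,\dots,f_n$ in $H_1$ and $g_0,\dots,g_n$ in $H_2$. Let $T_0f_l=s_l^{-1/2}g_l$, and let $T_0$ vanish on the orthogonal complement of the $f_l$. Put $w=\sum\sqrt{\pi_l}f_l$, $u=A^\nu w$ and $b=T_0u$.

If $v\in K_n$, then $u-v=p(A)\prod_j(I+A/\alpha_j)^{-1}u$ for some $p$ with $\deg p\le n$ and $p(0)=1$. Replacing each $\alpha_j$ by $\beta_j$, with $p$ fixed, does not increase the norm of this vector. By (2.6), the resulting norm is the left side of (4.1) with $q(s)=s^np(1/s)$. ∎

**Theorem 4.1.** *Let $0\le m<M\le\infty$ and $\nu\ge0$. The least worst-case error of an adaptive method on $\mathscr F_\nu(m,M)$ equals $E_\nu(m,M)$.*

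*Proof.* The linear methods of Section 1 are adaptive methods, so only the lower bound needs proof. Since $E_\nu(m,M)$ is the limit of its values on compact subintervals, we may assume $0<m<M<\infty$.

Take $(T_0,b)$ from Lemma 4.1. For unitary $U$, the pair $(T_0U^*,b)$ lies in the same class and has solution $Uu$. Its answer to the query $(\alpha,v)$ is $U$ times the answer of $(T_0,b)$ to $(\alpha,U^*v)$. Also, if $v\in K_{j-1}$ and $z\in N(T_0)$, the answer of $(T_0,b)$ to $(\alpha_j,v+z)$ lies in $K_j+z$.

We construct unitary operators $U_j$ and $j$-dimensional subspaces $Y_j\subset N(T_0)$ with the following property. When the method is run on $(T_0U_j^*,b)$, the vectors $v_i,y_i$ with $i\le j$ lie in $U_jV_j$, where $V_j=K_j\oplus Y_j$. Here $K_j$ is formed from $(T_0,b)$ and the parameters selected in that run.

Start with $U_0=I$ and $Y_0=\{0\}$. Given $U_{j-1}$, let $(\alpha_j,v_j)$ be the next query, and write

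$$U_{j-1}^*v_j=v'+v'',\qquad v'\in V_{j-1},\quad v''\perp V_{j-1}.$$

Choose a unit vector $f\in N(T_0)$ orthogonal to $Y_{j-1}$, and hence to $V_{j-1}$. There is a unitary $G$ which fixes $V_{j-1}$ pointwise and maps $\|v''\|f$ to $v''$. Put $U_j=U_{j-1}G$ and $Y_j=Y_{j-1}\oplus\operatorname{span}\{f\}$.

Since $U_j=U_{j-1}$ on $V_{j-1}$, the first $j-1$ answers are unchanged, and so are the first $j$ queries. Moreover $U_j^*v_j=v'+\|v''\|f\in K_{j-1}\oplus Y_j$, whence $y_j\in U_jV_j$. This completes the induction.

One more rotation of the same kind, with $\hat u$ in place of $v_j$, gives a unitary $U$ such that the output for $(T_0U^*,b)$ satisfies $U^*\hat u\in K_n\oplus N(T_0)$. As $u\perp N(T_0)$,

$$\|Uu-\hat u\|\ge\operatorname{dist}(u,K_n)\ge E_\nu(m,M).\qquad∎$$

## 5. Inexact Regularized Solutions

Large coefficients in (1.1) amplify any errors in the vectors $u(\beta_j)$. We now determine how far this limits extrapolation.

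Fix $\nu>0$ and $\beta>0$. For $(T,b)\in\mathscr F_\nu(0,\infty)$, suppose that we are given vectors $\tilde u(\alpha)$ with

$$\|\tilde u(\alpha)-u(\alpha)\|\le\varepsilon\beta^\nu\qquad\text{for all }\alpha\ge\beta. \tag{5.1}$$

Let $\mathscr E(\varepsilon)$ be the infimum, over all mappings from these data to $H_1$, of the worst-case error in approximating $T^\dagger b$. Any number of the vectors may be used, but iterated steps are not available in this model.

We shall use the parameters

$$\beta_j=\cosh^2\eta_j,\qquad \eta_j=(j-\tfrac12)h,\qquad 1\le j\le n. \tag{5.2}$$

Exponentially spaced nodes of this kind are familiar from Newman's work [17]. For them,

$$hS=h\sum_j\operatorname{sech}\eta_j\to\int_0^\infty\operatorname{sech}y\,dy=\frac\pi2\qquad(h\to0,\ nh\to\infty). \tag{5.3}$$

We also need the identity $\int_0^\infty\log\coth y\,dy=\pi^2/8$.

**Lemma 5.1.** *For the parameters (5.2), let $r\in\mathscr R$ satisfy $|r|\le1$ on $[0,\infty)$. Then its coefficients in (1.1) satisfy $|a_j|\le4\exp(\pi^2/(2h))$.*

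*Proof.* Put $\tau_j=\cosh\eta_j$. The rational function

$$F(\zeta)=r(-\zeta^2)\prod_i\frac{\tau_i-\zeta}{\tau_i+\zeta}$$

is bounded and analytic for $\operatorname{Re}\zeta\ge0$, and $|F|\le1$ on the imaginary axis. Hence $|F(\tau_j)|\le1$. The residue of $r$ at $-\beta_j$ is $a_j\beta_j$, so $F(\tau_j)=\frac14a_j\prod_{i\ne j}(\tau_i-\tau_j)/(\tau_i+\tau_j)$. Therefore

$$|a_j|\le4\prod_{i\ne j}\coth\frac{|i-j|h}{2}\,\coth\frac{(i+j-1)h}{2}.$$

Each positive integer occurs at most twice among the numbers $|i-j|$ and $i+j-1$. The logarithm of the product is thus at most

$$2\sum_{l\ge1}\log\coth\frac{lh}2\le\frac4h\int_0^\infty\log\coth y\,dy=\frac{\pi^2}{2h}.\qquad∎$$

**Lemma 5.2.** *For the parameters (5.2), put*

$$Z(x)=\prod_{j=1}^n\frac{x-\sinh^2\eta_j}{x+\cosh^2\eta_j},\qquad P(y)=\prod_{j=1}^n|\tanh(y-\eta_j)\tanh(y+\eta_j)|.$$

*Then $|Z(\sinh^2y)|=|Z(-\cosh^2y)|^{-1}=P(y)\le1$ for real $y$. If $0<h\le\frac12$ and $nh\ge\log(1/h)$, then, with an absolute constant $C$,*

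$$P(y)\le h^{-C}\exp(-\pi^2/(4h)),\qquad 0\le y\le nh/2 .$$

*Proof.* The identities follow from

$$\sinh^2y-\sinh^2\eta=\cosh^2y-\cosh^2\eta=\sinh(y-\eta)\sinh(y+\eta),$$
$$\sinh^2y+\cosh^2\eta=\cosh^2y+\sinh^2\eta=\cosh(y-\eta)\cosh(y+\eta).$$

The points $\pm\eta_j$ form a progression with step $h$. If $y\in[0,nh/2]$ is one of them, then $P(y)=0$. Otherwise at least $n/2$ of them lie on each side of $y$, and the $l$th on either side is within $lh$ of $y$. Consequently

$$\log\frac1{P(y)}\ge2\sum_{l=1}^{\lceil n/2\rceil}\log\coth lh\ge\frac2h\Big(\frac{\pi^2}{8}-\int_0^h\log\coth t\,dt-\int_{nh/2}^\infty\log\coth t\,dt\Big).$$

The two integrals are $O(h\log(1/h))$ and $O(e^{-nh})=O(h)$, respectively. ∎

**Theorem 5.1.** *Fix $\nu>0$ and $\beta>0$, and put $L=\log(1/\varepsilon)$. As $\varepsilon\to0$,*

$$(1-o(1))\,\beta^\nu\Big(\frac{2\pi\nu}{eL}\Big)^{2\nu}\le\mathscr E(\varepsilon)\le(e^2+o(1))\,\beta^\nu\Big(\frac{2\pi\nu}{eL}\Big)^{2\nu}.$$

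*The upper bound is achieved by a linear combination of $n$ of the vectors $\tilde u(\alpha)$, for any choice of $n=n(\varepsilon)\le L^2$ with $n/L\to\infty$.*

*Proof.* Replacing $T$ by $\beta^{-1/2}T$ and $b$ by $\beta^{-\nu-1/2}b$, we may assume $\beta=1$.

For the upper bound use (5.2) with $\pi^2/(2h)=L-\log^2L$. By (5.3), $S\sim L/\pi$, and $\mu\ge S\to\infty$. Let $r$ be the extremal function of Theorem 3.1 for $(0,\infty)$. By Theorem 3.2 and Lemma 5.1,

$$\Big\|u-\sum_ja_j\tilde u(\beta_j)\Big\|\le E_\nu(0,\infty)+\varepsilon\sum_j|a_j|\le(e^2+o(1))\Big(\frac{2\pi\nu}{eL}\Big)^{2\nu}+4ne^{-\log^2L}.$$

The last term is $o(L^{-2\nu})$.

For the lower bound use (5.2) with $\pi^2/(2h)=L+\log^2L$ and $n=\lceil4L/h\rceil$. Then $n=O(L^2)$, and again $S\sim L/\pi$. Put $a=(\nu/S)^2$ and $M=L^6$. The numbers $\kappa_j$ in $\Phi(a,M)$ satisfy

$$\kappa_j^{-1/2}\le\sqrt a\,(\beta_j^{-1/2}+M^{-1/2}).$$

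These bounds tend to zero uniformly in $j$, and their sum is $\nu+o(1)$. Hence the product in $\Phi(a,M)$ is at least $e^{-2\nu-o(1)}$, and Theorem 2.1 gives

$$E_\nu(a,M)\ge\Phi(a,M)\ge(1-o(1))\Big(\frac{2\pi\nu}{eL}\Big)^{2\nu}. \tag{5.4}$$

Let $(T_0,b)$ be the pair of Lemma 4.1 for $[a,M]$, and let $K=\operatorname{span}\{u(\beta_j)\}$. This is the space $K_n$ for $\alpha_j=\beta_j$, so $\operatorname{dist}(u,K)\ge E_\nu(a,M)$.

We claim that data satisfying (5.1) can be chosen entirely within $K$. We use the standard rational interpolant of the resolvent (compare [14]). For $\alpha=\beta_j$ put $\tilde u(\alpha)=u(\alpha)$. For any other $\alpha=\cosh^2y$ with $y\ge0$, the function

$$g_\alpha(x)=\frac1{x+\alpha}\Big(1-\frac{Z(x)}{Z(-\alpha)}\Big)$$

vanishes at infinity and has only simple poles, at the points $-\beta_j$. Thus $\tilde u(\alpha)=g_\alpha(A)Au$ lies in $K$. Since $\|u\|\le M^\nu$,

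$$\|u(\alpha)-\tilde u(\alpha)\|\le M^\nu P(y)\max_{0\le x\le M}\frac{x\,|Z(x)|}{x+\alpha}.$$

For large $L$ we have $\operatorname{arsinh}\sqrt M\le2L\le nh/2$. If $y\le2L$, Lemma 5.2 applies to both $P(y)$ and $Z(x)$, and the right side is at most $M^\nu h^{-2C}e^{-L-\log^2L}$. If $y>2L$, it is at most $M^{\nu+1}/\alpha\le4M^{\nu+1}e^{-4L}$. Both bounds are less than $\varepsilon=e^{-L}$ for large $L$. This proves the claim.

Let $U$ be the reflection equal to $I$ on $K$ and to $-I$ on $K^\perp$. As $U\tilde u(\alpha)=\tilde u(\alpha)$, the same data satisfy (5.1) for the pair $(T_0U,b)$, whose solution is $Uu$. Any output therefore has error at least $\frac12\|u-Uu\|=\operatorname{dist}(u,K)$ for one of the two pairs. The lower bound follows from (5.4). ∎

Richardson's coefficients cannot reach this order, whatever distinct parameters $\beta_j\ge\beta$ are used. To see this, let $\Lambda=\sum|a_j|$. Evaluating $r_0(x)=\sum a_j\beta_j/(x+\beta_j)$ at $x=-\beta/2$ gives $e^{\beta\sigma_n/2}\le2\Lambda$. The worst-case error is at least $\varepsilon\beta^\nu\Lambda$, as one sees by taking $b=0$. By (3.2) it is also at least $(\nu/(e\sigma_n))^\nu$. Distinguishing the cases $\Lambda\ge1/\varepsilon$ and $\Lambda<1/\varepsilon$, we find that it is at least

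$$\beta^\nu\min\Big\{1,\Big(\frac{\nu}{2e(L+\log2)}\Big)^\nu\Big\}.$$

This has order $L^{-\nu}$, while the optimal order is $L^{-2\nu}$. A related logarithmic limit on the useful degree occurs in the extrapolation of scalar analytic functions from perturbed samples [4].

## 6. Numerical Illustration

In general the optimal coefficients are obtained from the linear Chebyshev problem (2.6), which involves only $\nu,m,M$ and the $\beta_j$. For $\nu=\frac12$ on $(0,\infty)$ the solution is a classical Chebyshev–Markov sine fraction,

$$r(x)=\frac{1}{2S\sqrt x}\,\sin\Big(2\sum_{j=1}^n\arctan\sqrt{x/\beta_j}\Big).$$

Here $r\in\mathscr R$, and $\sqrt x\,r(x)$ takes the values $\pm1/(2S)$ alternately at $n$ points. If another member of $\mathscr R$ had a smaller error, the numerator of the difference would have degree less than $n$, yet would vanish at $0$ and at $n-1$ positive points. Hence $E_{1/2}(0,\infty)=1/(2S)$. For distinct parameters, taking residues gives

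$$a_j=\frac1{S\sqrt{\beta_j}}\prod_{i\ne j}\frac{\sqrt{\beta_i}+\sqrt{\beta_j}}{\sqrt{\beta_i}-\sqrt{\beta_j}} .$$

Take $\beta_j=j^2$. For $n=3$ the optimal coefficients are $\frac{36}{11},-\frac{45}{11},\frac{20}{11}$, while Richardson's are $\frac32,-\frac35,\frac1{10}$. The worst-case errors on $\mathscr F_{1/2}(0,\infty)$, to three decimals, are as follows.

| $n$ | Richardson | Optimal, $E_{1/2}$ | Lower bound, $W_{1/2}$ |
|---|---|---|---|
| 1 | 0.500 | 0.500 | 0.385 |
| 2 | 0.421 | 0.333 | 0.249 |
| 3 | 0.397 | 0.273 | 0.202 |
| $n\to\infty$ | 0.352 | 0 | 0 |

In this example $\sum\beta_j^{-1}$ converges and $r_0(x)$ decreases to $\pi\sqrt x/\sinh(\pi\sqrt x)$, so Richardson extrapolation stalls. Since $\sum\beta_j^{-1/2}$ diverges, the optimal combinations of the same vectors converge to $T^\dagger b$.
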